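# Trust, but Verify: The Limits of Certified Adaptation for Pairwise Comparison Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison probabilities among $n$ items that satisfy strong stochastic transitivity (SST) can be estimated with squared Frobenius error $\widetilde O(m+1)$ when all but $m$ items are tied, even if $m$ is unknown. We ask how much of this adaptivity survives when the estimator must also report an error bound that is valid over the whole SST class. If each pair is compared exactly once, none survives: the reported bound must be of order at least $n$ already for $m=1$. If each pair is compared a Poisson number of times with mean one, the best bound equals
$$\min_{\ell\in\{2,3,\dots\}}\ \max\big\{n^{1/\ell}m^{1-1/\ell},\ n^{1-1/(2\ell)}\big\}$$
up to a factor $n^{o(1)}$. This rate is a staircase with infinitely many plateaus, at heights $n^{3/4},n^{5/6},n^{7/8},\dots$. The lower bound is unconditional. It rests on a general result showing that two random tournament models are close in total variation when they are joined by a path along which the densities of small trees are nearly constant.

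## 1 Introduction

Strong stochastic transitivity is a standard nonparametric model for paired comparisons. It requires only that a better item be at least as likely as a worse one to beat any given opponent. An $n\times n$ SST matrix can be estimated with squared Frobenius error $\widetilde O(n)$ from one comparison per pair, and this rate is optimal [SBGW15].

Shah, Balakrishnan and Wainwright [SBW16] showed that the error can be much smaller when many items are tied. If all but $m\ge1$ items form an indifference set, the minimax risk is of order $m$ up to logarithmic factors. Their regularized least squares estimator attains this risk without knowing $m$, so the statistical cost of adaptation is at most polylogarithmic. Pananjady and Samworth [PS20] extended this theory to multiway comparisons.

This guarantee depends on the unknown $m$, so a user cannot evaluate it. The natural improvement is to replace it by a bound computed from the data, that is, by an honest adaptive confidence ball [Li89, Bar04, RvdV06]. This improvement is possible in univariate isotonic regression [Bel16]. It is possible in sparse regression above a sparsity threshold [NvdG13]. In matrix completion with unknown noise variance, it is possible when entries can be sampled repeatedly, and not otherwise [CKLN18]. For comparison data, there is work on detecting a planted ranking [KSY24] and on two-sample testing [RBSS20], but we know of no results on the size of adaptive confidence balls over the SST class.

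This paper determines how far the guarantee of [SBW16] can be improved in this direction. Our contributions are as follows.

- With exactly one comparison per pair, a short example shows that no adaptivity can be certified.
- With one comparison per pair on average, we prove a lower bound whose exponent has infinitely many phase transitions. It exceeds the estimation rate by a polynomial factor whenever $m\le n^{1-c}$ for a fixed $c>0$.
- We construct one confidence ball that matches this lower bound for all $m$ simultaneously.
- Under the planted clique conjecture, no polynomial-time confidence ball improves polynomially on the worst-case rate, even when all items are tied.

The lower bound requires comparing two mixtures, both of which can be far from the uniformly random tournament. Rush et al. [RSWY22] and Skeja et al. [SGSW26] treat such planted-versus-planted problems for low-degree tests, using the factorization of moments over connected components. We use the same factorization along a path of priors and obtain a bound against all tests.

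Section 2 sets up the problem, and Section 3 states the results. Section 4 contains the proofs, and Section 5 closes with open questions.

## 2 Background and problem setting

We first describe the model and then the quantity to be characterized.

### 2.1 Pairwise comparisons and indifference sets

Let $M^*_{ij}$ be the probability that item $i$ beats item $j$. The class $\mathbb C_{\rm SST}$ consists of the matrices $M\in[0,1]^{n\times n}$ with $M+M^T=11^T$ for which some total order $\succ$ satisfies
$$i\succ j\quad\Longrightarrow\quad M_{ik}\ge M_{jk}\ \text{ for all }k .$$
When the items are listed from best to worst, every row of such a matrix is nondecreasing.

An *indifference set* is a set of items with identical rows, and hence identical columns. For an integer $m\ge0$, let $\mathbb C_m$ be the class of SST matrices having an indifference set of size at least $n-m$. Thus $\mathbb C_0=\{\frac12 11^T\}$, and $\mathbb C_m=\mathbb C_{\rm SST}$ for $m\ge n-1$. In the notation of [SBW16], $m=n-k_{\max}$.

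We consider two designs, in both of which the outcomes are independent.

- In the *round-robin design* of [SBW16], each pair is compared once.
- In the *Poisson design*, each pair is compared an independent $\mathrm{Poisson}(1)$ number of times. This is the usual model for sampling pairs with replacement (see [MPW18]).

The two designs have the same expected number of comparisons.

### 2.2 Honest confidence balls and the certified risk

Fix $\alpha\in(0,1/3)$. A confidence ball is a possibly randomized pair $(\widehat M,\widehat\rho)$ computed from the data. It is *honest* if
$$\mathbb P_{M^*}\big[\|\widehat M-M^*\|_F^2\le\widehat\rho\,\big]\ge1-\alpha\qquad\text{for all }M^*\in\mathbb C_{\rm SST}.$$
The *certified risk* $\mathcal R_n(m)$ is the infimum of the numbers $d$ for which some honest ball satisfies
$$\mathbb P_{M^*}[\widehat\rho\le d]\ge1-\alpha\qquad\text{for all }M^*\in\mathbb C_m. \tag{1}$$
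The ball in this definition may be tailored to $m$. Every set lies in a ball whose radius is its diameter, so our lower bounds apply to confidence sets of any shape.

## 3 Main results

We treat the round-robin design first. The remaining results concern the Poisson design.

### 3.1 The round-robin design

**Proposition 1.** *In the round-robin design, there is a constant $c_u$ depending only on $\alpha$ such that for all $1\le m\le n-1$,*
$$\frac{n-1}{32}\le\mathcal R_n(m)\le c_u\,n(\log n)^2 .$$

Thus a single exceptional item forces the worst-case rate, although the estimation risk over $\mathbb C_1$ is polylogarithmic. The cause is that one comparison cannot distinguish a fixed probability from a random probability with the same mean. A similar effect appears in [CKLN18]. It disappears when some pairs are repeated.

### 3.2 Fundamental limits in the Poisson design

For real $0\le m<n$, define
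$$\rho_n(m):=\min_{\ell\in\{2,3,\dots\}}\max\big\{n^{1/\ell}m^{1-1/\ell},\ n^{1-1/(2\ell)}\big\}. \tag{2}$$

**Theorem 1.** *For every $\epsilon>0$ there is $n_0=n_0(\epsilon,\alpha)$ such that, in the Poisson design,*
$$\mathcal R_n(m)\ge n^{-\epsilon}\rho_n(m)\qquad\text{for all }n\ge n_0\text{ and }0\le m\le n-1 .$$

The first six regimes of the rate are as follows.

| Range of $m$ | $\rho_n(m)$ |
|---|---|
| $[0,\ n^{1/2}]$ | $n^{3/4}$ |
| $[n^{1/2},\ n^{2/3}]$ | $n^{1/2}m^{1/2}$ |
| $[n^{2/3},\ n^{3/4}]$ | $n^{5/6}$ |
| $[n^{3/4},\ n^{13/16}]$ | $n^{1/3}m^{2/3}$ |
| $[n^{13/16},\ n^{5/6}]$ | $n^{7/8}$ |
| $[n^{5/6},\ n^{13/15}]$ | $n^{1/4}m^{3/4}$ |

For every $\ell\ge3$, the rate equals $n^{1-1/(2\ell)}$ on the nondegenerate range
$$1-\frac{\ell-1}{2\ell(\ell-2)}\le\frac{\log m}{\log n}\le1-\frac1{2(\ell-1)} .$$

For intuition, write $m=nq$, and hide a block of squared Frobenius norm about $np$ among the tied items. The block changes the normalized signed count of paths with $2(\ell-1)$ edges by about $p^\ell$. Sampling noise changes this count by $n^{-1/2}$. Structure on the $m$ exceptional items that is too faint to be estimated can change it by $q^{\ell-1}$. The block therefore escapes all path counts when $p^\ell\le\max\{q^{\ell-1},n^{-1/2}\}$ for every $\ell$, which is the condition $np\le\rho_n(m)$. The proof shows that the exceptional items can be arranged, within the SST class, so that the block escapes every other test as well.

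### 3.3 A matching confidence ball

Let $L=\lceil\log n\rceil$ and $\Lambda=L^5$. Assign each comparison uniformly at random to one of the folds $0,1,\dots,2L$. A given pair appears in a given fold with probability $\kappa=1-e^{-1/(2L+1)}$.

If the pair $\{i,j\}$ appears in fold $t$, set $X^t_{ij}=\frac12\pm\frac1{2\kappa}$ according as $i$ wins or loses their first comparison in that fold. Set all other entries of $X^t$ to $\frac12$. Then
$$X^t=M^*+W^t,$$
where the $W^t$ are independent skew-symmetric matrices. Their entries above the diagonal are independent, centered, and $O(L)$ in absolute value.

We use the entropy bound of [SBW16, Lemma 3] at radius $\sqrt{k+1}$. It provides sets $\mathcal N_k\subseteq\mathbb C_k$ with $\log|\mathcal N_k|\le C(k+1)L^2$ such that every matrix in $\mathbb C_k$ is within squared distance $4(k+1)$ of $\mathcal N_k$.

**Step 1 (Fit).** Let $(\widehat m,\widehat M)$ minimize $\|X^0-N\|_F^2+\Lambda(k+1)$ over $0\le k<n$ and $N\in\mathcal N_k$. Choose an indifference set $B$ of $\widehat M$ of size $n-\widehat m$, and put $S=[n]\setminus B$. Let $P$ be the orthogonal projection onto the vectors that are supported on $B$ and sum to zero.

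**Step 2 (Count and scan).** Write $I_U$ for the coordinate projection onto $U$. For $U\in\{B,S\}$, $r\in[L]$ and $a\in[n]$, compute
$$\widehat Q_r(U)=1_U^T\prod_{t=1}^r\big(I_UX^{2t-1}P(X^{2t})^TI_U\big)1_U,\qquad
\widehat T_a=\max_{I\subseteq S,\ 1\le|I|\le a}\frac{1_I^TX^1P(X^2)^T1_I}{|I|},$$
where an empty maximum is zero. Enlarge these to
$$\overline Q_r(U)=|\widehat Q_r(U)|+\Lambda^{2r}n^{r+1/2},\qquad \overline T_a=2|\widehat T_a|+2\Lambda\sqrt{na}.$$

**Step 3 (Report).** Output $\widehat M$ and
$$\widehat\rho=48\Lambda^2\min_{k,a\in[n];\ r,s\in[L]}\Big\{k+\widehat m+\Big(\frac{\overline Q_r(B)}k\Big)^{1/r}+\overline T_a+\mathbf 1\{a<\widehat m\}\Big(\frac{\overline Q_s(S)}a\Big)^{1/s}\Big\}. \tag{3}$$

**Theorem 2.** *There is a universal constant $c_u$ such that for every $0\le m\le n-1$ and $M^*\in\mathbb C_m$,*
$$\|\widehat M-M^*\|_F^2\le\widehat\rho\le c_u\,\rho_n(m)(\log n)^{20}$$
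*with probability at least $1-c_u(\log n)^{-10}$.*

The procedure does not use $m$, and the case $m=n-1$ shows that it is honest for large $n$. Theorems 1 and 2 together give
$$\mathcal R_n(m)=\rho_n(m)\,n^{o(1)}\qquad\text{uniformly in }m .$$
The ratio $\max_{m\ge1}\mathcal R_n(m)/m$ is the analogue of the adaptivity index of [SBW16]. That index is polylogarithmic for estimation. For certification it is $n^{3/4+o(1)}$ in the Poisson design and $\widetilde\Theta(n)$ in the round-robin design.

Products of independent copies like $\widehat Q_r$ were used by Kong and Valiant [KV18] to estimate explained variance in regression. The pairing of a scan with a degree-variance statistic, which is the case $r=1$, goes back to community detection [AV14].

### 3.4 A lower bound for polynomial-time procedures

We use the planted clique conjecture in the following form. For each fixed $\eta>0$, every randomized polynomial-time test has vanishing advantage in distinguishing $G(n,\frac12)$ from the same graph with a planted clique of size $\lceil n^{1/2-\eta}\rceil$.

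**Proposition 2.** *Under this conjecture, for every $\epsilon>0$, any honest polynomial-time ball in the Poisson design satisfies $\mathbb P[\widehat\rho\le n^{1-\epsilon}]\le2\alpha+o(1)$ at $M^*=\frac12 11^T$.*

This is a direct adaptation of the reduction in [SBW16, Theorem 3].

## 4 Proofs

We assume throughout that $n$ is sufficiently large, and we keep the notation $L=\lceil\log n\rceil$. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$. They are universal in Section 4.4. We write $\operatorname{dist}$ for Frobenius distance.

### 4.1 A general indistinguishability bound

Fix $\eta\in(0,1/4)$, and set $\delta=n^{-\eta}$ and $D=\lceil2/\eta\rceil$. Let $\mathcal T$ be a finite set of types containing a type $0$, and let $w:\mathcal T^2\to\mathbb R$ be skew-symmetric. Let $(\pi_\theta)_{0\le\theta\le\theta_0}$, with $\theta_0\le1$, be a continuously differentiable path of distributions on $\mathcal T$. A dot denotes the derivative in $\theta$.

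Draw $\sigma_1,\dots,\sigma_n$ independently from $\pi_\theta$, and set
$$M_{ij}=\frac{1+\Theta_{ij}}2,\qquad\Theta_{ij}=\frac{\delta}{\sqrt n}\,w(\sigma_i,\sigma_j). \tag{4}$$
Let $\mathbb P_\theta$ be the resulting marginal law of the data in the Poisson design. For a tree $F$ with oriented edges, define its density
$$\tau_\theta(F)=\mathbb E\prod_{(i,j)\in F}w(\sigma_i,\sigma_j).$$

The following lemma is an analogue for tournaments of the moment-matching method for mixtures [LNS99].

**Lemma 1.** *Fix $C_0\ge1$. Suppose that $|\mathcal T|\le C_0$, and that there is $\nu:\mathcal T\to[n^{\eta-1},1]$ with $\nu(0)=1$ such that, for all types $s,t$ and all $\theta$:*

*(a) $\pi_\theta(t)\le C_0\nu(t)$, $\ |\dot\pi_\theta(t)|\le C_0\nu(t)$, and $\pi_\theta(0)\ge\frac12$;*

*(b) $\nu(t)|w(s,t)|\le1$ and $\min\{\nu(s),\nu(t)\}\,w(s,t)^2\le1$;*

*(c) $|\dot\tau_\theta(F)|\le C_0n^{-1/2}$ for every tree $F$ with at most $D$ vertices.*

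*Then $\mathrm{TV}(\mathbb P_0,\mathbb P_{\theta_0})\to0$, at a rate depending only on $\eta$ and $C_0$.*

Condition (b) implies $|\Theta_{ij}|\le\delta$, so (4) defines valid probabilities.

#### 4.1.1 Proof of Lemma 1

With probability at least $1-n^2/L!=1-o(1)$, no pair is compared more than $L$ times. It therefore suffices to treat the design with exactly $L$ comparisons per pair.

Let $\mathcal E$ be the edge set of the complete multigraph with multiplicity $L$, each edge oriented from its smaller endpoint. Given the types, the outcomes are independent signs $Y_e$ with means $\Theta_e$. For $H\subseteq\mathcal E$, write $\Theta^H=\prod_{e\in H}\Theta_e$ and $\partial_H=\prod_{e\in H}\partial/\partial\Theta_e$, and let $|H|$ be the number of edges.

Fix a test $\phi:\{\pm1\}^{\mathcal E}\to[0,1]$. It suffices to show that $\frac d{d\theta}\mathbb E_\theta\phi=o(1)$, uniformly in $\phi$ and $\theta$.

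Let $f$ be the multilinear extension of $\phi$, so that $\mathbb E[\phi\mid\sigma]=f(\Theta)$. We have $|\partial_Hf|\le1$ on $[-1,1]^{\mathcal E}$. Given $\sigma$, the terms of the expansion $\phi(Y)=\sum_H\partial_Hf(\Theta)\prod_{e\in H}(Y_e-\Theta_e)$ are orthogonal. Since $1-\Theta_e^2\ge\frac12$, it follows that
$$\sum_{H\subseteq\mathcal E}2^{-|H|}\big(\partial_Hf(\Theta)\big)^2\le1. \tag{5}$$

**Expansion over components.** For $V\subseteq[n]$, let $\Theta^{-V}$ be $\Theta$ with every coordinate incident to $V$ set to zero. Fix a vertex $i$, and group the monomials of $f$ by the connected component of $i$. This gives the identity
$$f(\Theta)=\sum_{H\ni i}\Theta^H\,\partial_Hf(\Theta^{-V(H)}). \tag{6}$$
The sum is over connected subgraphs containing $i$, including the single vertex. In each term, the first factor depends only on the types in $V(H)$, and the second only on the remaining types.

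Call $H$ *small* if it has at most $D$ vertices, and *large* otherwise. There are at most $Dn^D2^{LD^2}\le n^C$ small subgraphs. Since $|f|\le1$, both the small and the large part of (6) are at most $n^C$ in absolute value.

We have
$$\frac d{d\theta}\mathbb E_\theta\phi=\sum_{i=1}^n\sum_{\sigma\in\mathcal T^n}\mu_i(\sigma)f(\Theta(\sigma)),\qquad\mu_i(\sigma)=\dot\pi_\theta(\sigma_i)\prod_{j\ne i}\pi_\theta(\sigma_j). \tag{7}$$
Call an assignment of types to $V$ *admissible* if $\sum_{j\in V}1/\nu(\sigma_j)\le3C_0^2n$. Restrictions of admissible assignments are admissible. Under $\pi_\theta$, the variable $1/\nu(\sigma_j)$ has mean at most $C_0^2$ and is at most $n^{1-\eta}$. By Chernoff's bound, the inadmissible assignments to $[n]$ have $|\mu_i|$-mass at most $Ce^{-cn^\eta}$.

Insert (6) into the $i$th term of (7). In the large part, discard the inadmissible assignments, at a total cost of $o(1)$. For $H$ with vertex set $V$ of size $v$, write $\nu^V(\sigma)=\prod_{j\in V}\nu(\sigma_j)$ and define
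$$b_H^2=\mathbb E\big(\partial_Hf(\Theta^{-V})\big)^2,\qquad
a_H=\begin{cases}\big|\frac d{d\theta}\mathbb E\,\Theta^H\big|&H\text{ small},\\[2pt] vC_0^v\sum_{\sigma\in\mathcal T^V\text{ admissible}}\nu^V(\sigma)|\Theta^H(\sigma)|&H\text{ large}.\end{cases}$$
Summing over $i\in V(H)$ and using the factorization noted after (6), we obtain
$$\Big|\frac d{d\theta}\mathbb E_\theta\phi\Big|\le\sum_Ha_Hb_H+o(1).$$
Single vertices have $a_H=0$, so from now on $H$ is connected and has at least one edge. By Cauchy–Schwarz, it remains to prove that
$$\sum_H64^{-|H|}b_H^2\le1\qquad\text{and}\qquad\sum_H64^{|H|}a_H^2=o(1). \tag{8}$$

**The first sum.** Fix $H$, and let $\Theta'$ be the array obtained by changing all types in $V$ to $0$. Then $\Theta^{-V}=\Theta'-\Gamma$, where $\Gamma$ is the restriction of $\Theta'$ to the edges incident to $V$. Since $|w(s,0)|\le1$, we have $\sum_e\Gamma_e^2\le vL\delta^2$. Taylor expansion about $\Theta'$ and Cauchy–Schwarz give
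$$\big(\partial_Hf(\Theta^{-V})\big)^2\le\prod_e(1+4\Gamma_e^2)\sum_{G\cap H=\emptyset}4^{-|G|}\big(\partial_{H\cup G}f(\Theta')\big)^2 .$$
The product is at most $2^v$. Since $\pi_\theta(0)\ge\frac12$, every nonnegative function $g$ satisfies $\mathbb Eg(\Theta')\le2^v\,\mathbb Eg(\Theta)$. Using $v\le2|H|$, we find that
$$64^{-|H|}b_H^2\le\sum_{G\cap H=\emptyset}4^{-|H|-|G|}\,\mathbb E\big(\partial_{H\cup G}f(\Theta)\big)^2 .$$
A set of $k$ edges has at most $2^k$ decompositions as $H\cup G$. The first claim in (8) now follows from (5).

**The second sum: small subgraphs.** Let $F$ be a spanning tree of $V$ with root $o$. Pair each other vertex with the edge to its parent. Condition (b) then gives
$$\nu^V(\sigma)|\Theta^F(\sigma)|\le\nu(\sigma_o)\,(\delta/\sqrt n)^{v-1}. \tag{9}$$

We claim that every small $H$ satisfies $a_H\le C\delta^{|H|}n^{-v/2}$. For trees, this is condition (c). Otherwise, choose a spanning tree and one further edge of $H$, and root the tree at an endpoint of that edge. By (b), this edge and the factor $\nu(\sigma_o)$ together contribute at most $\delta/\sqrt n$. Every remaining edge contributes at most $\delta$. Hence $\nu^V|\Theta^H|\le\delta^{|H|}n^{-v/2}$ for every assignment, and the claim follows from (a).

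There are at most $n^v(LD^2)^k$ small subgraphs with $v$ vertices and $k$ edges. Their total contribution is therefore at most
$$C\sum_{k\ge1}(64LD^2\delta^2)^k=o(1).$$

**The second sum: large subgraphs.** For an admissible assignment to $V$, the second part of (b) gives
$$\sum_{e\subseteq V}\Theta_e^2\le\frac{L\delta^2}n\,v\sum_{j\in V}\frac1{\nu(\sigma_j)}\le3C_0^2L\delta^2v .$$
Hence $\prod_{e\subseteq V}(1+64\Theta_e^2)\le2^v$. Every connected subgraph on $V$ contains one of the $v^{v-2}L^{v-1}$ spanning trees of $V$. By (9),
$$\sum_{H:\,V(H)=V}64^{|H|}\big(\nu^V(\sigma)\Theta^H(\sigma)\big)^2\le2^vv^{v-2}\Big(\frac{64L\delta^2}n\Big)^{v-1}.$$
There are at most $C_0^v$ assignments, so $a_H^2\le v^2C_0^{3v}\sum_\sigma(\nu^V\Theta^H)^2$, with the sum over admissible $\sigma$. Summing over $\sigma$ and over the $\binom nv\le(en/v)^v$ sets $V$, the large subgraphs contribute at most
$$\sum_{v>D}n\,(CL\delta^2)^{v-1}\le2n^{1-\eta D}=o(1).$$
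This proves (8) and the lemma. ∎

### 4.2 Proof of Proposition 1

Let $M^0\in\mathbb C_1$ be the matrix in which item $1$ beats every other item with probability $\frac34$, and all other comparisons are fair. For $\xi\in\{0,1\}^{\{2,\dots,n\}}$, define $M^\xi$ in the same way but with $M^\xi_{1j}=(1+\xi_j)/2$. This matrix is SST: put item $1$ first and the items with $\xi_j=1$ last. Also $\|M^\xi-M^0\|_F^2=(n-1)/8$.

Draw $\xi$ uniformly, and then draw round-robin data from $M^\xi$. The marginal law of the data is exactly $\mathbb P_{M^0}$. Suppose that an honest ball satisfies (1). With probability at least $1-3\alpha>0$, it contains both $M^0$ and $M^\xi$ and has $\widehat\rho\le d$. Hence $4d\ge(n-1)/8$.

For the upper bound, [SBW16, Proposition 1] gives an estimator with risk $O(n\log^2n)$ over $\mathbb C_{\rm SST}$. Markov's inequality turns it into an honest ball with a deterministic radius. ∎

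### 4.3 Proof of Theorem 1

Assume $\epsilon<1$ and put $\eta=\epsilon/4$, with $\delta$ and $D$ as in Section 4.1. We construct a path of priors that introduces a hidden block. Along the path we adjust the proportions of certain *decoy* types so that tree densities stay nearly constant.

**Choice of parameters.** There are two cases.

*Case I: $m\le n^{1/2+2\eta}$.* Set $p=n^{-1/4}$ and $\ell=1$. No decoys are used.

*Case II: $m>n^{1/2+2\eta}$.* Set $q=mn^{-1-\eta}\in[n^{\eta-1/2},n^{-\eta}]$ and
$$p=\frac{\rho_n(nq)}n=\min_{j\ge2}\max\{q^{1-1/j},n^{-1/(2j)}\}.$$
Taking $j=2$ shows that $p^2\le q$. Considering $j\le1/\eta$ and $j>1/\eta$ separately shows that $p/q\ge n^{\eta^2}$. Let $\ell\ge2$ be the largest integer with
$$p^\ell\le q^{\ell-1}. \tag{10}$$
Then $p>q^{1-1/(\ell+1)}$, so the definition of $p$ forces $p\le n^{-1/(2\ell+2)}$.

In both cases,
$$n^{-1/4}\le p\le n^{-\eta/2},\qquad p^{\ell+1}\le n^{-1/2},\qquad np\ge n^{-\eta}\rho_n(m). \tag{11}$$

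**The priors.** The types, from best to worst, are
$$\underbrace{\star\succ u_1\succ\dots\succ u_J}_{\text{upper types}}\ \succ\ \underbrace{0\succ\circ\succ v_1\succ\dots\succ v_J}_{\text{lower types}} .$$
The types $u_a$ and $v_b$ are the decoys, and $J=0$ in Case I. For an upper type $s$ and a lower type $t$, let $w(s,t)=-w(t,s)$ be given by the table below. All other values of $w$ are zero.

| | $0$ | $\circ$ | $v_b$ |
|---|---|---|---|
| $\star$ | $1$ | $1/p$ | $1/q$ |
| $u_a$ | $x_a$ | $x_a$ | $\gamma_{ab}/q$ |

The type probabilities are
$$\pi(\star)=\theta p^2,\qquad\pi(\circ)=p,\qquad\pi(u_a)=y_aq,\qquad\pi(v_b)=z_bq^2,$$
with the remaining mass on type $0$. We take
$$\nu(\star)=p^2,\quad\nu(\circ)=p,\quad\nu(u_a)=q,\quad\nu(v_b)=q^2,\quad\nu(0)=1 .$$

Call $(x,\gamma,y,z)$ *feasible* if:

- all $x_a$ and $\gamma_{ab}$ lie in $(0,1)$, and all $y_a$ and $z_b$ are positive;
- $x_a$ and $\gamma_{ab}$ are strictly decreasing in $a$, and $\gamma_{ab}$ is strictly increasing in $b$.

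The values of $J,x,\gamma$ will depend only on $D$, while $y,z$ will vary with $\theta$ in a bounded set.

For feasible parameters and large $n$, the table is nonnegative, nondecreasing along rows and nonincreasing down columns. Hence every matrix (4) is SST. All values of $\nu$ are at least $n^{\eta-1}$. Condition (b) of Lemma 1 can be read from the table, using $p^2\le q\le p$ in Case II.

**Tree densities.** Let $\mathcal F$ be the set of trees with between $2$ and $D$ vertices, properly colored "upper" and "lower", up to color-preserving isomorphism. For $F\in\mathcal F$, set
$$t(F)=\sum_\sigma\prod_i\pi(\sigma_i)\prod_{(i,j)\in F}w(\sigma_i,\sigma_j).$$
Here $\sigma$ ranges over the assignments that respect the colors, and edges point from upper to lower vertices. An uncolored tree has two colorings $F'$ and $F''$. Its density is $\pm t(F')\pm t(F'')$, with signs that do not depend on $\theta$. So it suffices to control the quantities $t(F)$.

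Let $\omega(\sigma)$ be the summand above with $\nu$ in place of $\pi$. A *cluster* of $\sigma$ is a component of the subgraph induced by the types $\star$ and $\circ$ that contains at least one $\star$. Call $\sigma$ *heavy* if some cluster contains at least $\ell$ stars, and *light* otherwise. Let $c(F)$ be one plus the number of lower vertices of degree at least two.

We also need a limiting polynomial. Given labels $a_i\in[J]$ for the upper vertices, assign to each lower vertex $j$ of degree $d_j$ the factor
$$\psi_j=\mathbf 1\{d_j\le2\}\prod_{i\sim j}x_{a_i}+\mathbf 1\{d_j\ge2\}\sum_{b=1}^Jz_b\prod_{i\sim j}\gamma_{a_ib},$$
and define
$$\Psi_F=\sum_{(a_i)}\ \prod_{i\text{ upper}}y_{a_i}\prod_{j\text{ lower}}\psi_j. \tag{12}$$

**Lemma 2.** *Every heavy assignment has $\omega(\sigma)\le n^{-1/2}$. In Case II, the light assignments contribute $q^{c(F)}\Phi_F(y,z,\theta)$ to $t(F)$, where $\Phi_F$ is a polynomial of degree at most $D$ with $O(1)$ coefficients. The coefficients of $\Phi_F(y,z,0)-\Psi_F$ are $O(p)$.*

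**Lemma 3.** *There are an integer $J$ and a feasible point $(x,\gamma,y^0,z^0)$, depending only on $D$, at which the Jacobian of $(\Psi_F)_{F\in\mathcal F}$ with respect to $(y,z)$ has rank $|\mathcal F|$.*

These lemmas are proved in Sections 4.3.1 and 4.3.2. We first use them to finish the proof.

**The path.** In Case II, take the point given by Lemma 3. Choose $|\mathcal F|$ coordinates $\zeta$ of $(y,z)$ whose Jacobian minor is nonzero, and freeze the other coordinates.

By Lemma 2, the matrix $\partial_\zeta\Phi$ at $(y^0,z^0,0)$ converges to an invertible matrix. The first two derivatives of $\Phi$ are bounded near this point, uniformly in $n$ and $m$. Hence $(\partial_\zeta\Phi)^{-1}$ is uniformly bounded on a fixed neighborhood, in which $y$ and $z$ are positive. The equation
$$\dot\zeta=-(\partial_\zeta\Phi)^{-1}\partial_\theta\Phi,$$
started at $(y^0,z^0)$, therefore has a solution of bounded speed on an interval $[0,\theta_0]$. The constant $\theta_0\in(0,1]$ depends only on $D$. Along this solution, the light part of every $t(F)$ is constant.

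In Case I every assignment is heavy, and we simply take $\theta_0=1$.

In both cases, the ratios $\pi_\theta(t)/\nu(t)$ and their derivatives are bounded, and $\pi_\theta(0)\to1$. This gives condition (a). It also shows that the heavy part of $t(F)$ has derivative $O(n^{-1/2})$, which gives condition (c). Lemma 1 yields
$$\mathrm{TV}(\mathbb P_0,\mathbb P_{\theta_0})=o(1). \tag{13}$$

**Separation.** At $\theta=0$ there are no stars, so the items of types $0$ and $\circ$ form an indifference set. Thus $M\in\mathbb C_{m'}$ with probability $1-o(1)$, where $m'=0$ in Case I and $m'=\lfloor Cnq\rfloor$ in Case II. In both cases $m'\le\min\{m,np/4\}$.

At $\theta=\theta_0$, with probability $1-o(1)$, there are at least $\theta_0np^2/2$ stars, $np/2$ items of type $\circ$, and $n/3$ items of type $0$. Any $N\in\mathbb C_{m'}$ then has an indifference set containing at least $np/4$ disjoint pairs of types $(0,\circ)$. In the row of a star, $N$ is constant on each such pair, whereas the two entries of $M$ differ by $\delta(p^{-1}-1)/(2\sqrt n)$. Therefore
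$$\operatorname{dist}^2(M,\mathbb C_{m'})\ge c\cdot np^2\cdot np\cdot\frac{\delta^2}{np^2}=c\,\delta^2np=:\Delta .$$

Suppose that an honest ball satisfies (1) with $4d<\Delta$. Consider the event that $\widehat\rho\le d$ and the ball meets $\mathbb C_{m'}$. It has probability at least $1-2\alpha-o(1)$ under $\mathbb P_0$, and at most $\alpha+o(1)$ under $\mathbb P_{\theta_0}$. Since $\alpha<1/3$, this contradicts (13). By (11),
$$\mathcal R_n(m)\ge\Delta/4\ge c\,n^{-3\eta}\rho_n(m)\ge n^{-\epsilon}\rho_n(m).\qquad∎$$

#### 4.3.1 Proof of Lemma 2

For a vertex $j$ of type $\circ$, let $e_j$ be its number of star neighbors. A cluster with $h$ stars is a tree, so $\sum_j(e_j-1)=h-1$, where the sum is over its vertices of type $\circ$. Its vertices and edges therefore contribute exactly $p^{2h}p^{1-h}=p^{h+1}$ to $\omega(\sigma)$.

Suppose that $h\ge\ell$. Pair each vertex outside the cluster with its edge leading toward the cluster. By condition (b), each such pair contributes at most one. Hence $\omega(\sigma)\le p^{\ell+1}\le n^{-1/2}$.

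Now consider Case II. The number of upper vertices of $F$ is
$$1+\sum_{j\text{ lower}}(d_j-1)=c(F)+\sum_{j\text{ lower}}(d_j-2)_+ .$$
Consequently,
$$\frac{\omega(\sigma)}{q^{c(F)}}=\Big(\frac{p^2}q\Big)^{\#\text{stars}}\prod_{j\text{ lower}}g_j,\qquad g_j=q^{(d_j-2)_+}\,\nu(\sigma_j)\prod_{i\sim j}w(\sigma_i,\sigma_j).$$
The table gives the following bounds.

- If $\sigma_j=0$, then $g_j\le1$, and $g_j\le q$ when $d_j\ge3$.
- If $\sigma_j=v_b$, then $g_j\le1$, and $g_j\le q$ when $d_j=1$.
- If $\sigma_j=\circ$, then $g_j\le p^{1-e_j}$.

By (10), the factors belonging to a cluster with $h\le\ell-1$ stars multiply to at most
$$(p^2/q)^hp^{1-h}=p\,(p/q)^h\le p^\ell/q^{\ell-1}\le1 .$$
All other factors are at most one. So every light assignment has $\omega(\sigma)\le q^{c(F)}$. Each ratio $\pi(t)/\nu(t)$ is affine in $(y,z,\theta)$ with bounded coefficients, and the number of assignments is bounded. This proves the claim about $\Phi_F$.

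At $\theta=0$, only assignments without stars contribute, and all of these are light. A vertex of type $\circ$, a vertex of type $0$ with $d_j\ge3$, or a leaf of type $v_b$ introduces a factor of at most $p$. Also $\pi(0)=1-O(p)$ coefficientwise. The remaining terms are exactly those of (12). ∎

#### 4.3.2 Proof of Lemma 3

We adapt the argument of Erdős, Lovász and Spencer [ELS79] for the independence of connected subgraph densities.

Define $\Xi_F$ as in (12), but with $\mathbf 1\{d_j\le2\}$ replaced by $\mathbf 1\{d_j=1\}$. Choosing the term $x_{a_i}x_{a_{i'}}$ at a lower vertex of degree two amounts to splitting that vertex into two leaves. Hence $\Psi_F$ equals $\Xi_F$ plus a polynomial in those $\Xi_{F'}$, $F'\in\mathcal F$, that have fewer upper vertices. This change of variables has a unitriangular Jacobian, so it suffices to prove the lemma for $(\Xi_F)$.

The polynomial $\Xi_F$ is a sum of monomials, one for each labeling of the upper vertices and the non-leaf lower vertices. Let $k_F\ge1$ be the number of these vertices. They span a connected subtree.

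First take $J=D$. An injective labeling gives a monomial that is squarefree in $(y,z)$, and such a monomial determines $F$. Indeed, its variables $y_a,z_b$ list the labeled vertices, its variables $\gamma_{ab}$ list the edges between them, and the exponent of $x_a$ counts the lower leaves at vertex $a$. The polynomials $\Xi_F$ are therefore linearly independent. With $N=|\mathcal F|$, there are thus real parameter points $\xi_1,\dots,\xi_N$ for which the matrix $(\Xi_F(\xi_i))_{F,i}$ is invertible.

Now take $J=ND$. Concatenate these points, making $\gamma$ block diagonal, and multiply the coordinates $(y,z)$ of block $i$ by $\lambda_i$. By connectedness,
$$\Xi_F=\sum_{i=1}^N\lambda_i^{k_F}\,\Xi_F(\xi_i).$$
The Jacobian in $\lambda$ at $(1,\dots,1)$ is invertible. Hence some $N\times N$ minor of the Jacobian in $(y,z)$ is a nonzero polynomial in $(x,\gamma,y,z)$. It cannot vanish on the whole feasible set, which is nonempty and open. ∎

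### 4.4 Proof of Theorem 2

**The fit.** Apply Hoeffding's inequality with a union bound over the nets. With probability at least $1-1/n$, all $k$ and all $N\in\mathcal N_k$ satisfy
$$2|\langle W^0,N-M^*\rangle|\le CL^2\sqrt{k+1}\,\|N-M^*\|_F\le\tfrac12\big(\|N-M^*\|_F^2+\Lambda(k+1)\big).$$
The objective in Step 1, minus $\|W^0\|_F^2$, then lies between $\frac12$ and $\frac32$ times $\|N-M^*\|_F^2+\Lambda(k+1)$. By the covering property of the nets,
$$\|\widehat M-M^*\|_F^2+\Lambda(\widehat m+1)\le6\min_{k\ge0}\big\{\operatorname{dist}^2(M^*,\mathbb C_k)+\Lambda(k+1)\big\}. \tag{14}$$
We condition on a value of $X^0$ for which (14) holds.

Let $K=M^*P(M^*)^T$, and let $K_U$ be its principal submatrix on $U$. The statistics of Step 2 estimate
$$Q_r(U)=1^T(K_U)^r1,\qquad T_a=\max_{I\subseteq S,\ 1\le|I|\le a}\frac{1_I^TK1_I}{|I|}.$$
Since $\widehat MP=0$, we have
$$\|K\|_{\rm op}=\|M^*P\|_{\rm op}^2\le\|\widehat M-M^*\|_F^2\le6\Lambda n. \tag{15}$$

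We need one deterministic lemma and one probabilistic lemma, proved in Sections 4.4.1 and 4.4.2.

**Lemma 4.** *For all positive integers $k,a,r,s$,*
$$\operatorname{dist}^2\big(M^*,\mathbb C_{2(k+\widehat m)}\big)\le8\Lambda^2\Big\{\Big(\frac{Q_r(B)}k\Big)^{1/r}+T_a+\mathbf 1\{a<\widehat m\}\Big(\frac{Q_s(S)}a\Big)^{1/s}\Big\}.$$

**Lemma 5.** *With conditional probability at least $1-C\Lambda^{-2}$, for all $r\in[L]$, $a\in[n]$ and $U\in\{B,S\}$,*
$$Q_r(U)\le\overline Q_r(U)\le Q_r(U)+2\Lambda^{2r}n^{r+1/2},\qquad T_a\le\overline T_a\le3T_a+4\Lambda\sqrt{na}.$$

**Coverage.** Apply (14) with index $2(k+\widehat m)$, and then Lemmas 4 and 5. Comparing with (3) gives $\|\widehat M-M^*\|_F^2\le\widehat\rho$.

**Size.** Since $\rho_n(0)=\rho_n(1)$, we may assume $m\ge1$. By (14) and (15), we have $\widehat m\le12m$ and $\|K\|_{\rm op}\le12\Lambda m$.

Fix $2\le\ell\le L$, and define $\rho\in[m,n]$ by $\rho^\ell=\max\{nm^{\ell-1},n^{\ell-1/2}\}$. In (3), choose
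$$k=\lceil\rho\rceil,\qquad r=\ell-1,\qquad a=\min\{n,\lceil12\rho^2/n\rceil\}.$$
Then $\overline T_a\le C\Lambda\rho$. Moreover,
$$\overline Q_r(B)\le n(12\Lambda m)^r+2\Lambda^{2r}n^{\ell-1/2}\le3\Lambda^{2r}\rho^{r+1},$$
so $(\overline Q_r(B)/k)^{1/r}\le3\Lambda^2\rho$.

If $\ell=2$, then $a\ge\widehat m$, and the last term of (3) vanishes. Otherwise choose $s=\ell-2$. Then
$$\overline Q_s(S)\le12m(12\Lambda m)^s+2\Lambda^{2s}n^{\ell-3/2}\le14\Lambda^{2s}\rho^{s+2}/n .$$
Since $a\ge\rho^2/n$, the last term of (3) is at most $14\Lambda^2\rho$.

Thus $\widehat\rho\le C\Lambda^4\rho$ for every $2\le\ell\le L$. If the minimum in (2) is attained at some $\ell>L$, then $\rho_n(m)\ge n/\sqrt e$, and the choice $\ell=2$ already suffices. ∎

#### 4.4.1 Proof of Lemma 4

List the items from best to worst. The matrix $K$ is the Gram matrix of the rows of $M^*$ after restriction to $B$ and centering. These vectors are all nondecreasing. By Chebyshev's sum inequality, $K$ is entrywise nonnegative, as well as positive semidefinite.

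**Bounding the diagonal of $K$.** We use a contrast of the kind introduced by Abelson and Tukey [AT63]. Let $b=|B|$ and $g(t)=\sqrt{\min\{t,b-t\}}$, and define $h\in\mathbb R^b$ by $h_j=g(j-1)-g(j)$. Then $h$ sums to zero, and $\|h\|_2^2\le2\sum_{j\le n}1/j\le\Lambda$.

The centered indicator of $\{t+1,\dots,b\}$ has norm at most $g(t)$, and its inner product with $h$ equals $g(t)$. Every centered nondecreasing vector $v$ is a nonnegative combination of these indicators, so $\|v\|_2\le\langle v,h\rangle$. Summing over the rows in a set $I$ and applying Cauchy–Schwarz gives
$$\Big(\sum_{i\in I}\sqrt{K_{ii}}\Big)^2\le\Lambda\,1_I^TK1_I. \tag{16}$$

For nonempty $I\subseteq U$, entrywise nonnegativity and Jensen's inequality for the spectral measure give
$$Q_r(U)\ge1_I^T(K_U)^r1_I\ge|I|\Big(\frac{1_I^TK1_I}{|I|}\Big)^r. \tag{17}$$

Let $d_1\ge d_2\ge\cdots$ be the diagonal entries of $K_U$, and let $I$ index the largest $j$ of them. By (16) and (17), we have $jd_j\le\Lambda(Q_r(U)/j)^{1/r}$. When $U=S$, we also have $jd_j\le\Lambda T_j$. Summing over $j$ yields
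$$\sum_{j>k}d_j\le\Lambda^2\Big(\frac{Q_r(U)}k\Big)^{1/r},\qquad
\sum_{i\in S}K_{ii}\le\Lambda^2\Big\{T_a+\mathbf 1\{a<\widehat m\}\Big(\frac{Q_s(S)}a\Big)^{1/s}\Big\}. \tag{18}$$

**Finding an almost tied set.** Put $k'=k+\widehat m$. We may assume $2k'<n$, since otherwise the distance in the lemma is zero. Remove from $B$ the $k$ items with the largest $K_{ii}$, leaving a set $B'$ of size $n-k'$. Define
$$E=\sum_{i=1}^n\min_c\sum_{j\in B'}(M^*_{ij}-c)^2 .$$
The rows in $S$ contribute at most $\sum_{i\in S}K_{ii}$.

For $j\in B$, let $\mu_j$ be the mean of $M^*_{ji}-\frac12$ over $i\in B$. Skew-symmetry gives $\sum_{j\in B}\mu_j=0$ and $Q_1(B)=b^2\sum_{j\in B}\mu_j^2$. Taking $c=\frac12$ and using skew-symmetry again, the rows in $B$ contribute at most
$$\sum_{j\in B'}\sum_{i\in B}\big(M^*_{ji}-\tfrac12\big)^2=\sum_{j\in B'}(K_{jj}+b\mu_j^2)\le\sum_{j\in B'}K_{jj}+\frac{Q_1(B)}b .$$
By (17) with $I=B$, the last term is at most $(Q_r(B)/k)^{1/r}$. Together with (18), this shows that $4E$ is at most the right side of the lemma.

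**Returning to the SST class.** Let $I_0=\{k'+1,\dots,n-k'\}$. Let $\Pi$ be the orthogonal projection that averages the coordinates in $I_0$ and fixes the others. Averaging over an interval preserves monotonicity, so $\Pi M^*\Pi\in\mathbb C_{2k'}$. By skew-symmetry,
$$\|M^*-\Pi M^*\Pi\|_F\le\|M^*-\Pi M^*\|_F+\|M^*-M^*\Pi\|_F=2\|M^*-M^*\Pi\|_F .$$
For fixed $i$ and $c$, the sequence $(M^*_{ij}-c)^2$ is first nonincreasing and then nondecreasing in $j$. Its $k'$ largest values can therefore be taken outside $I_0$, so its sum over $I_0$ is at most its sum over $B'$. Hence $\|M^*-M^*\Pi\|_F^2\le E$, and $\operatorname{dist}^2(M^*,\mathbb C_{2k'})\le4E$. ∎

#### 4.4.2 Proof of Lemma 5

**The counts.** Write $\widehat Q_r(U)=1_U^TZ_1\cdots Z_{2r}1_U$, where $Z_t=I_UX^tP$ for odd $t$ and $Z_t=(I_UX^tP)^T$ for even $t$. Replacing each $Z_t$ by its mean $\bar Z_t$ gives $Q_r(U)$. The noise entries have variance at most $\Lambda$. By (15), for fixed vectors $u$ and $v$,
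$$\|\bar Z_tv\|_2^2\le\mathbb E\|Z_tv\|_2^2\le7\Lambda n\|v\|_2^2,\qquad\mathbb E\big(u^T(Z_t-\bar Z_t)v\big)^2\le\Lambda\|u\|_2^2\|v\|_2^2 .$$
We have the telescoping identity
$$\widehat Q_r(U)-Q_r(U)=\sum_{t=1}^{2r}1_U^T\bar Z_1\cdots\bar Z_{t-1}(Z_t-\bar Z_t)Z_{t+1}\cdots Z_{2r}1_U .$$
By independence, each summand has second moment at most $n(7\Lambda n)^{2r}$. Chebyshev's inequality gives
$$\mathbb P\big[|\widehat Q_r(U)-Q_r(U)|>\Lambda^{2r}n^{r+1/2}\big]\le4r^2(7/\Lambda)^{2r}.$$
These probabilities sum to $O(\Lambda^{-2})$, which proves the first claim.

**The scan.** Fix a nonempty $I\subseteq S$. Put $\mu=P(M^*)^T1_I/\sqrt{|I|}$ and $\xi^t=I_B(W^t)^T1_I/\sqrt{|I|}$. Since $I$ and $B$ are disjoint, the coordinates of $\xi^1$ and $\xi^2$ are independent and sub-Gaussian with parameter $CL$. The statistic for $I$ equals
$$\|\mu\|_2^2+\langle\mu,\xi^1+\xi^2\rangle+\langle P\xi^1,\xi^2\rangle .$$
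Let $u=4|I|L$. With probability at least $1-Ce^{-u}$,
$$|\langle\mu,\xi^1+\xi^2\rangle|\le CL\|\mu\|_2\sqrt u,\qquad\|\xi^1\|_2\le CL\sqrt{n+u},\qquad|\langle P\xi^1,\xi^2\rangle|\le CL\|\xi^1\|_2\sqrt u .$$
The statistic then differs from $\|\mu\|_2^2=1_I^TK1_I/|I|$ by at most $\frac12\|\mu\|_2^2+CL^3\sqrt{n|I|}$. There are at most $n^j$ sets of size $j$. A union bound gives $|\widehat T_a-T_a|\le\frac12T_a+\Lambda\sqrt{na}$ for all $a$, with probability $1-O(n^{-3})$. This proves the second claim. ∎

### 4.5 Proof of Proposition 2

Assume $\epsilon<1$. Take a planted clique instance with clique size $k=\lceil n^{1/2-\epsilon/4}\rceil$, and split the vertices into two fixed halves $U$ and $V$. Draw the Poisson multiplicities, aborting on the $o(1)$ event that one of them exceeds $L$.

We convert edges into comparisons by a device like that of [HWX15]. For a pair with multiplicity $r\le L$, let $P_0=\mathrm{Ber}(\frac12)^{\otimes r}$ and $P_1=\mathrm{Ber}(\frac12+\frac1{4L})^{\otimes r}$. Since $(1+\frac1{2L})^L<2$, the measure $2P_0-P_1$ is a probability distribution. It has at most $2n$ atoms, so it can be sampled in polynomial time with negligible error.

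For $(i,j)\in U\times V$, draw the wins of $i$ from $P_1$ if the edge is present, and from $2P_0-P_1$ otherwise. Use $P_0$ for all other pairs. An edge that is present with probability $\frac12$ produces the law $P_0$.

Without a clique, the data therefore come from $\frac12 11^T$. With a clique, they come from the SST matrix in which clique members in $U$ beat clique members in $V$ with probability $\frac12+\frac1{4L}$, and all other comparisons are fair. With probability $1-o(1)$, this matrix is at squared distance at least $ck^2/L^2>4n^{1-\epsilon}$ from $\frac12 11^T$.

Consider the event that $\widehat\rho\le n^{1-\epsilon}$ and the ball contains $\frac12 11^T$. With a clique, honesty bounds its probability by $\alpha+o(1)$. By the conjecture, the same bound holds without a clique. In that case the ball misses $\frac12 11^T$ with probability at most $\alpha$, and the claim follows. ∎

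## 5 Conclusions

Adaptation to a large indifference set is almost free for estimation, but certifying it has a polynomial cost. In the round-robin design, no gain over the worst case can be certified once a single exceptional item is allowed. In the Poisson design, the optimal exponent is given by the staircase (2), with one step for each even path length.

Two questions remain open. First, our Poisson bounds match up to $n^{o(1)}$, and not up to logarithmic factors. Closing this gap by our method would require a quantitative form of Lemma 3 for trees of growing size. Second, the proof of Theorem 1 also covers the design with exactly two comparisons per pair, but the ball of Theorem 2 needs more independent copies than that design supplies. We do not know whether the whole staircase is attainable there.
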